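# How Many Bits Survive Rounding: Two-Sided Bounds on Watermarking Capacity under Linear Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *How many bits can a watermark carry under a PSNR constraint if the image is linearly transformed and then rounded?* Petrov et al. (2025) gave a singular-value heuristic for this capacity and a much smaller conservative bound. We prove upper and lower bounds for an arbitrary fixed transformation in every dimension. The lower bounds require the cover and its transform to stay away from saturation. For invertible contractions and a sufficiently large distortion budget, the heuristic overestimates capacity by at most $0.498+o(1)$ bits per sample, plus one bit in total. The required budget per sample depends on the smallest singular value but not on the dimension. An explicit orthogonal map loses more than $0.386$ bits per sample. Singular and expanding maps require additional terms, which we identify. Separate bounds apply to 8-bit images. For a gray $256\times256$ cover at 42 dB, they raise the reported conservative capacities for cropping, rotation and linearized JPEG by factors of about 3.5 to 68.

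## 1 Introduction

An invisible watermark must leave its cover almost unchanged and remain readable after editing. Petrov, Fernandez, Souček and Elsahar (2025) turn these requirements into a counting problem. Take all digital images within a given PSNR of the cover, apply a linear transformation, and round. The capacity is the logarithm of the number of distinct results.

They give two estimates. Their heuristic (Bounds 10–12) multiplies the size of a ball by the nonzero singular values below one. They show that it can err in either direction. Their conservative estimate (Theorem 2 and Bound 13) encloses the preimage of a rounding cell in a box. For strong crops the two estimates differ by two orders of magnitude. This leaves the question:

**How far can the true capacity be from the value that the singular values predict?**

We obtain the following results. All lower bounds assume an explicit margin from saturation.

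i. We replace the box estimate with a count of the integer points in the preimage (Bound 1). This leads to a capacity bound that holds whenever the permitted mean squared error is at least one (Bound 2).

ii. For large distortion budgets we bound the error of the heuristic on both sides (Theorem 1). For invertible contractions, rounding asymptotically costs less than half a bit per sample beyond the heuristic, for every offset and however the map is aligned with the grid.

iii. The constant $0.498$ in this result cannot be lowered to $0.386$. The other leading terms are also needed (Proposition 1).

iv. We certify much larger capacities for 8-bit images. For example, a gray $256\times256$ colour cover at 42 dB, cropped to a quarter of its side length, has capacity between 62,150 and 63,950 bits. The earlier conservative figure is 904 bits.

## 2 Related work

**Geometric capacity bounds.** The model, the heuristic and the transformations studied here are due to Petrov et al. (2025). Their Theorem 2 bounds a volume, and their Bound 13 uses it to bound a number of integer points. That step fails in general. For $M=2I$ their box has volume $2^{-n}$, so Bound 13 asserts at least $2^n$ times more outputs than inputs. We therefore count integer points throughout.

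**Information-theoretic capacity.** The classical theory treats the cover as a channel state (Gel'fand and Pinsker, 1980; Moulin and O'Sullivan, 2003). Gesny and Giboulot (2026) compute capacities in a noise model for decoder features. Quantized linear channels are known to approximate Gaussian channels within a gap depending only on the dimension (Avestimehr et al., 2011; Anand and Kumar, 2011). Our concern is the size of the gap per surviving dimension, for a single integer input under a hard norm constraint.

**Discretized linear maps.** Vladimirov (2015) and Guihéneuf (2015) study the density of a rounded image of $\mathbb Z^n$ through equidistribution on a torus. They fix the matrix and let the region grow. Our error terms are explicit and require no arithmetic assumption on the matrix.

**Tools.** Counting lattice points by Gaussian sums is classical (Mazo and Odlyzko, 1990; Banaszczyk, 1993). We combine it with a convexity theorem of Faulhuber and Steinerberger (2017). Uniform dither gives rounding error of variance $1/12$ (Schuchman, 1964). We approach this value without dither, using the variance inequality for sums that underlies Dembo et al. (2001). The factor $(n/r)^{r/2}$ in Theorem 1 is the one in Ball's (1989) bound for sections of the cube. Our orthogonal example uses a perfect Lee code (Golomb and Welch, 1970). Etzion et al. (2012) earlier used weighing matrices to map Lee balls into small cubes.

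## 3 Bounds on capacity under a linear transformation

We define the model, count preimages, and then give the lower and upper bounds. The longer proofs are in the appendices. We write $\log$ for the base-two logarithm and $\|\cdot\|$ for the Euclidean norm.

### 3.1 The model

An image has $n$ samples in $\{0,\dots,\rho\}$. A PSNR of at least $\tau$ permits perturbations of norm at most $\epsilon=\rho\sqrt n\,10^{-\tau/20}$. The permitted mean squared error is $P=\epsilon^2/n$.

Fix a cover $x_0$, a matrix $M\in\mathbb R^{n\times n}$ with rows $M_i$, and an offset $b\in\mathbb R^n$. For a perturbation $x\in\mathbb Z^n$, put
$$t(x)=M(x_0+x)+b,\qquad y(x)=\lfloor t(x)+\tfrac12\mathbf 1\rfloor,\qquad \omega(x)=t(x)-y(x).$$
The output is $y(x)$ clipped to $[0,\rho]^n$. The **capacity** $C$ is the logarithm of the number of outputs with $\|x\|\le\epsilon$ and $x_0+x\in[0,\rho]^n$. Floor quantization corresponds to a change of $b$.

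Let $V_k(R)$ be the volume of a $k$-dimensional ball of radius $R$. For a matrix $A$ with nonzero singular values $s_1\ge\dots\ge s_k$, define
$$H_R(A)=\log V_k(R)+\sum_{i=1}^k\log\min(s_i,1).$$
The heuristic in Bound 10 of Petrov et al. is $H_\epsilon(M)$.

**Margin.** Condition $(\mathrm M_k)$ holds if there is $\mu>0$ such that, for every $i$,
$$\mu\le (x_0)_i\le\rho-\mu,\qquad \mu\|M_i\|\le t_i(0)\le\rho-\mu\|M_i\|,\qquad \mu^2\ge\frac{2\epsilon^2}{k}\ln\bigl(8n(k+2)\bigr).$$
It does not require the PSNR ball to fit inside the cube of images.

**Read-outs.** A *$k$-dimensional read-out* is a matrix $L\in\mathbb R^{k\times n}$ such that $A=LM$ has rank $k$ and $L^\top L\preceq W$ for some diagonal $W$ of trace $k$. Selecting $k$ outputs with independent rows is one example. Another is $\sqrt{k/n}\,U_k^\top$, where $U_k$ holds the leading $k\le\operatorname{rank}M$ left singular vectors of $M$.

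In Bounds 1–3, $L$ is any read-out and $s_1\ge\dots\ge s_k$ are the singular values of $A$. With $h(y)=L(y-t(0))$, we have
$$Ax-h(y(x))=L\omega(x),\qquad \|L\omega(x)\|^2\le k/4. \tag{1}$$

### 3.2 Counting the images that collide

Let $\theta(a)=\sum_{j\in\mathbb Z}e^{-aj^2}$.

> **Bound 1 (Integer points in a preimage).** In any ball of radius $R$, the number of $x\in\mathbb Z^n$ with a given value of $y(x)$ is at most
> $$e^{\alpha R^2+ak/4}\,\theta(\alpha)^{n-k}\prod_{i=1}^k\theta(\alpha+as_i^2).$$
> **Bound validity:** All $\alpha,a>0$.

For orthogonal $M$, taking $L=I$, $a=2$ and $\alpha\to0$ gives at most $2.097^n$ points. A scalar map arbitrarily close to the identity can place $2^n$ points in one cell.

To compare with the box estimate, take $M=U\Sigma$, where $U$ is a normalized Hadamard matrix and $\Sigma$ has distinct diagonal entries in $[0.99,1]$. The box of Petrov et al. has half-widths at least $\sqrt n/2$. For fixed $P$ and large $n$ it contains almost the whole PSNR ball, whose volume is about $8.37^n$ for 8-bit images at 42 dB. Bound 1 gives less than $2.12^n$.

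### 3.3 Lower bounds

The first lower bound spends most of the distortion budget in the row space of $A$.

> **Bound 2 (Lower bound, moderate distortion).** With $R^2=\epsilon^2-n/2$,
> $$C\ge H_R(A)-1.048\,k-0.021\,n-\log(2k+4).$$
> **Bound validity:** $(\mathrm M_k)$ and $P\ge1$. For 8-bit images, $P\ge1$ holds up to 48 dB.

Some cells contain $2^n$ points, so counting the fullest cell must lose about one bit per dimension. The next bound uses typical cells. We build the perturbation from many independent layers. Given all layers but one, each rounding error has average variance at most about $1/12$, whatever the arithmetic of $M$.

> **Bound 3 (Lower bound, large distortion budget).**
> $$C\ge H_\epsilon(A)-(0.498+7\eta)\,k-1.$$
> **Bound validity:** $(\mathrm M_k)$, $0<\eta\le1/10$ and $P\min(1,s_k^2)\ge2\eta^{-7}$.

At a fixed PSNR, $P$ grows as $\rho^2$. Bound 3 therefore describes images of high bit depth.

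### 3.4 An upper bound

Let $M$ have rank $r\ge1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$.

> **Bound 4 (Upper bound).**
> $$C\le\log V_r(\epsilon)+\sum_{i=1}^r\log\sigma_i+\frac12\log\binom nr+\frac{r}{\sigma_r\sqrt P}+\frac12\log(5r).$$
> **Bound validity:** $P\sigma_r^2\ge1$. No margin is needed.

### 3.5 The error of the heuristic

**Theorem 1.** *Let $0<\eta\le1/10$. Suppose that $(\mathrm M_r)$ holds and $P\min(1,\sigma_r^2r/n)\ge2\eta^{-7}$. Then*
$$C-H_\epsilon(M)\ \ge\ -\frac r2\log\frac nr-(0.498+7\eta)r-1$$
*and*
$$C-H_\epsilon(M)\ \le\ \sum_{\sigma_i>1}\log\sigma_i+\frac12\log\binom nr+\eta r+\frac12\log(5r).$$
*In particular, if $M$ is also invertible and $\sigma_1\le1$, then*
$$-(0.498+7\eta)n-1\le C-H_\epsilon(M)\le\eta n+\tfrac12\log(5n).$$

*Proof.* Apply Bound 3 with $L=\sqrt{r/n}\,U_r^\top$. Then $s_i=\sigma_i\sqrt{r/n}$, so $H_\epsilon(A)\ge H_\epsilon(M)-\frac r2\log(n/r)$. The upper bound follows from Bound 4, since $1/(\sigma_r\sqrt P)\le\eta$. ∎

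### 3.6 From one cover to many

Standard random binning, as used for write-efficient memories (Ahlswede and Zhang, 1989), transfers the lower bounds to a decoder that does not know the cover. Suppose every cover in some set has capacity at least $C_0$, and that
$$N=\left\lfloor \frac{2^{C_0}}{2n\ln(\rho+1)+1}\right\rfloor\ge1.$$
Label the outputs independently and uniformly with $N$ messages. The probability that some cover cannot reach some label is at most $(\rho+1)^{2n}e^{-2^{C_0}/N}<1$. Hence one labelling serves every cover without error. For the entries of Table 1 below, this costs fewer than 22 bits.

## 4 Singular values alone cannot give much more

In this section the cover is gray and $b=x_0-Mx_0+b'$. For each $\epsilon$, we take $\rho$ large enough that the range constraints are inactive and the margin condition holds. Thus $C$ counts the roundings of $Mx+b'$ over integer $x$ with $\|x\|\le\epsilon$.

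**Proposition 1.** *Fix $n$ and let $\epsilon\to\infty$.*

*(a) If $12\mid n$, there is an orthogonal $M$ such that, with $b'=0$,*
$$C-H_\epsilon(M)\to-\frac{\log25}{12}\,n=-(0.3869\ldots)\,n.$$

*(b) If $r\mid n$, there is an orthogonal projection $M$ of rank $r$ for which the limit is $-\frac r2\log(n/r)$ for one offset and $+\frac r2\log(n/r)$ for another.*

*(c) If $n$ is even, there is an invertible $M$ for which the limit is $\sum_{\sigma_i>1}\log\sigma_i=n/2$.*

*Proof.* (a) Choose representatives $u_1,\dots,u_{12}$ of the nonzero vectors of $\mathbb F_5^2$ up to sign. Let $s:\mathbb F_5\to\{-2,\dots,2\}$ be the centred residue, and put
$$O_{ij}=s(u_i\cdot u_j)/5.$$
The inner product of rows $i$ and $l$ is $\frac1{50}\sum_{u\in\mathbb F_5^2}s(u_i\cdot u)s(u_l\cdot u)$. It equals $1$ if $i=l$. It vanishes if $u_i,u_l$ are independent, because $\sum_vs(v)=0$. Otherwise $u_l=\pm2u_i$, and it vanishes because $\sum_vs(v)s(2v)=0$. So $O$ is orthogonal.

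The lattice $\Lambda=\{x\in\mathbb Z^{12}:\sum_jx_ju_j=0\}$ has index $25$, and $O\Lambda\subset\mathbb Z^{12}$. Every integer vector is uniquely $\lambda+v$, with $\lambda\in\Lambda$ and $v$ either zero or a signed coordinate vector. Since $\|Ov\|_\infty\le2/5$, the vector $O(\lambda+v)$ rounds to $O\lambda$.

Let $M$ be a direct sum of copies of $O$. Its outputs correspond to points of $\Lambda^{n/12}$. All points within radius $\epsilon$ occur, and none beyond radius $\epsilon+O(1)$. Their number is asymptotic to $25^{-n/12}V_n(\epsilon)$.

(b) Put $g=n/r$, and let $M$ replace each block of $g$ samples by its mean. With $b'=0$, outputs correspond to vectors of rounded means. Up to a boundary layer of bounded width, these are the points of $\mathbb Z^r$ in a ball of radius $\epsilon/\sqrt g$.

Now use the offsets $j/g-1/2$, $0\le j<g$, in each block. Since $\sum_j\lfloor v+j/g\rfloor=\lfloor gv\rfloor$, outputs correspond to vectors of block sums. Spreading each sum as evenly as possible over its block shows that these fill a ball of radius $\epsilon\sqrt g$, again up to a bounded layer.

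(c) Take copies of $\begin{pmatrix}1&3/2\\0&1\end{pmatrix}$, whose singular values are $2$ and $1/2$. The rounded map is injective on $\mathbb Z^2$, so $C-\log V_n(\epsilon)\to0$. ∎

Since $\binom nr\le(en/r)^r$, part (b) attains the binomial term of Theorem 1 within $0.73r$ bits.

There is also a consequence for discretized isometries. Let $\epsilon\to\infty$ and then $\eta\to0$ in Theorem 1. For every orthogonal $M$, the rounded image of $\mathbb Z^n$ has lower density at least $2^{-0.498n-1}$ in large Euclidean balls. In part (a) its density is $25^{-n/12}$.

**The best constant in Theorem 1 lies between 0.386 and 0.498 bits per dimension.**

## 5 Much larger capacities can be certified for 8-bit images

When a transformation retains many individual pixels, a simpler estimate is available.

> **Bound 5 (Retained pixels).** Suppose that $M$ has a $k\times k$ submatrix that, after reordering, is triangular with diagonal entries at least $1/d$, where $d$ is a positive integer. Then
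> $$C\ge\log V_k\left(\sqrt{\epsilon^2/d^2-k/4}\right)-\log(2k+4).$$
> If $M$ has $k'\ge1$ nonzero columns, then $C\le\frac{k'}2\log(e+2\pi e\epsilon^2/k')$.
>
> **Bound validity:** The lower bound needs $(\mathrm M_k)$ and $kd^2\le2\epsilon^2$. The upper bound needs neither.

Table 1 applies Bounds 2 and 5 at full resolution. Appendix E gives the calculations. We read the crop percentages of Petrov et al. as the fraction removed from each side length, and take the two colour conversions in their linearized JPEG (LinJPEG) to be exact inverses.

**Table 1. Capacity in bits of a gray, 8-bit, $256\times256$ colour cover at 42 dB.** The earlier figures were extrapolated from $16\times16$ images.

| Transformation | Petrov et al., Bound 13 | Our lower bound | Our upper bound |
|---|---:|---:|---:|
| Crop&Rescale 25% | 20,958 | 262,000 | 390,000 |
| Crop&Rescale 50% | 3,013 | 199,200 | 202,800 |
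| Crop&Rescale 75% | 904 | 62,150 | 63,950 |
| LinJPEG, $q=8$ | 26,273 | 94,500 | – |
| LinJPEG, $q=10$ | 26,757 | 130,000 | – |
| LinJPEG, $q=15$ | 27,020 | 171,000 | – |
| Rotation, $15^\circ,30^\circ,45^\circ$ | 14,676–16,502 | 78,500 | – |

The rotation bound holds for each fixed angle. The upper bounds also show that capacity per sample cannot always be extrapolated from small images. For the strongest crop at 40 dB, Bound 5 gives $C\le68{,}200$, below the extrapolated heuristic value of 98,304 bits.

## 6 Discussion

**What does this mean for watermarking?** Our results support the conclusion of Petrov et al. that a single transformation of the kinds in Table 1 leaves room for far more than a few hundred bits. Each entry now has a proved capacity above 60,000 bits, and the two stronger crops are determined within 3%.

**Limitations.** We do not determine the best constant between $0.386$ and $0.498$. The distortion threshold in Bound 3 and Theorem 1 is too large for 8-bit images, for which Bounds 2 and 5 supply the lower bounds. These also exclude saturated covers. As in the original model, the transformation is fixed and known. We prove that codes exist but do not give efficient encoders or decoders.

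## References

- R. Ahlswede and Z. Zhang. 1989. Coding for write-efficient memory. *Information and Computation* 83.
- M. Anand and P. R. Kumar. 2011. A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model. *IEEE Trans. Inf. Theory* 57.
- A. S. Avestimehr, S. Diggavi and D. Tse. 2011. Wireless network information flow: A deterministic approach. *IEEE Trans. Inf. Theory* 57.
- K. Ball. 1989. Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376.
- W. Banaszczyk. 1993. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- A. Dembo, A. Kagan and L. Shepp. 2001. Remarks on the maximum correlation coefficient. *Bernoulli* 7.
- T. Etzion, A. Vardy and E. Yaakobi. 2012. Coding for the Lee and Manhattan metrics with weighing matrices. arXiv:1210.5725.
- M. Faulhuber and S. Steinerberger. 2017. Optimal Gabor frame bounds for separable lattices and estimates for Jacobi theta functions. *J. Math. Anal. Appl.* 445. arXiv:1601.02972.
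- S. Gel'fand and M. Pinsker. 1980. Coding for channel with random parameters. *Problems of Control and Information Theory* 9.
- E. Gesny and E. Giboulot. 2026. Optimizing and securing the modern watermarking channel for images. arXiv:2609.34744.
- S. Golomb and L. Welch. 1970. Perfect codes in the Lee metric and the packing of polyominoes. *SIAM J. Appl. Math.* 18.
- P.-A. Guihéneuf. 2015. Discretizations of isometries. arXiv:1510.00722.
- J. Mazo and A. Odlyzko. 1990. Lattice points in high-dimensional spheres. *Monatsh. Math.* 110.
- P. Moulin and J. O'Sullivan. 2003. Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory* 49.
- A. Petrov, P. Fernandez, T. Souček and H. Elsahar. 2025. We can hide more bits: The unused watermarking capacity in theory and in practice. arXiv:2510.12812.
- L. Schuchman. 1964. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12.
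- I. Vladimirov. 2015. Quantized linear systems on integer lattices: A frequency-based approach. arXiv:1501.04237.
- H. Weyl. 1949. Inequalities between the two kinds of eigenvalues of a linear transformation. *Proc. Natl. Acad. Sci. USA* 35.

## Appendix A. Gaussian sums and the proof of Bound 1

Poisson summation gives
$$\sum_{j\in\mathbb Z}e^{-a(j-c)^2}\le\theta(a)=\sqrt{\pi/a}\;\theta(\pi^2/a). \tag{2}$$
We also need
$$\sqrt{\pi/a}\le\theta(a)\le\sqrt{1+\pi/a},\qquad \theta(as^2)\le\frac{\theta(a)}{\min(s,1)}. \tag{3}$$
The first inequality follows from (2). The last holds because $\theta(a)$ decreases and $\sqrt a\,\theta(a)$ increases. For $a\ge\pi$, a geometric series gives $\theta(a)\le1+2.1e^{-a}$, so $\theta(a)^2\le1+4.4e^{-a}\le1+\pi/a$. Identity (2) transfers this to $a<\pi$.

**Lemma 1.** *If $G$ is positive definite with eigenvalues $g_1,\dots,g_n$, then for every $c\in\mathbb R^n$,*
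$$\sum_{x\in\mathbb Z^n}e^{-(x-c)^\top G(x-c)}\le\prod_i\theta(g_i).$$

*Proof.* Write $G=B^\top B$ with $B$ upper triangular. Summing over $x_1,x_2,\dots$ in turn and using (2) bounds the sum by $\prod_i\theta(B_{ii}^2)$.

By Weyl (1949), the product of the $j$ largest eigenvalue moduli of a matrix is at most the product of its $j$ largest singular values, with equality for $j=n$. Applied to $B$, this says that $(\ln B_{ii}^2)_i$ is majorized by $(\ln g_i)_i$. Faulhuber and Steinerberger (2017, Theorem 4.1) prove that $a\theta'(a)/\theta(a)$ is increasing. Equivalently, $u\mapsto\ln\theta(e^u)$ is convex. Karamata's inequality now gives the claim. ∎

*Proof of Bound 1.* Let $c$ be the centre of the ball. By (1), every counted point satisfies
$$\alpha\|x-c\|^2+a\|Ax-h(y)\|^2\le\alpha R^2+ak/4.$$
Completing the square shows that the left side is at least $(x-c')^\top G(x-c')$ for some $c'$, where $G=\alpha I+aA^\top A$. The count is thus at most $e^{\alpha R^2+ak/4}$ times the sum in Lemma 1. ∎

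## Appendix B. Proofs of Bounds 2 and 5

### B.1 Staying within the admissible set

A random vector $X$ has *variance proxy* $v$ if $\mathbb Ee^{\langle u,X\rangle}\le e^{v\|u\|^2/2}$ for all $u$. We use three standard examples.

- A uniform point $Z$ in a centred $k$-dimensional ball of radius $R$ has proxy $R^2/k$. Indeed, its odd moments vanish and $\mathbb E\langle u,Z\rangle^{2j}\le(2j-1)!!\,(R^2/k)^j$ for unit $u$. Also $\mathbb E\|Z\|^2=kR^2/(k+2)$.
- Let $[w]$ round each coordinate of $w$ independently to an adjacent integer, without bias. The error has proxy $1/4$ by Hoeffding's lemma. If $w$ has density $f$, then
$$\Pr([w]=x)=\int f(x-u)\varphi(u)\,du,\qquad \varphi(u)=\prod_i(1-|u_i|)_+, \tag{4}$$
where $\varphi$ is a probability density.
- The law on $\mathbb Z^n$ proportional to $e^{-\|x\|^2/(2\lambda)}$ has proxy $\lambda$, by completing the square and using (2).

Call $x$ *safe* if $x_0+x$ and $t(x)$ both lie in $[0,\rho]^n$. Let $\mathcal G$ be the set of safe integer vectors of norm at most $\epsilon$. Then $2^C\ge|y(\mathcal G)|$.

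**Lemma 2.** *Assume $(\mathrm M_k)$, and let the random integer vector $X$ have proxy $\epsilon^2/k$. Then $X$ is unsafe with probability at most $1/(2k+4)$. If also $\mathbb E\|X\|^2\le\epsilon^2(1-\frac1{k+2})$, then*
$$C\ge-\log\max_y\Pr(y(X)=y)-\log(2k+4).$$

*Proof.* Safety follows from at most $2n$ inequalities $|\langle u,X\rangle|\le\mu$ with $\|u\|=1$. The probability that one fails is at most $4ne^{-\mu^2k/(2\epsilon^2)}\le1/(2k+4)$.

Under the second assumption, Markov's inequality gives $\Pr(\|X\|\le\epsilon)\ge1/(k+2)$. Hence $\Pr(X\in\mathcal G)\ge1/(2k+4)$. This probability is at most $|y(\mathcal G)|\max_y\Pr(y(X)=y)$. ∎

### B.2 Proof of Bound 2

Let $\Pi$ project orthogonally onto the row space of $A$, and put $\Pi^\perp=I-\Pi$. Take $Z$ uniform in the ball of radius $R$ in that space, and an independent centred Gaussian $N$ with covariance $\Pi^\perp/4$. Set $X=[Z+N]$.

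Then $X$ has proxy $R^2/k+1/2\le\epsilon^2/k$. Since $R^2\ge\epsilon^2/2$,
$$\mathbb E\|X\|^2\le\frac{kR^2}{k+2}+\frac n2\le\epsilon^2\Bigl(1-\frac1{k+2}\Bigr).$$
The density of $Z+N$ satisfies
$$f(z)\le V_k(R)^{-1}(2/\pi)^{(n-k)/2}e^{-2\|\Pi^\perp z\|^2}.$$
By (1) and (4),
$$\Pr(y(X)=y)\le\frac{e^{k/2}(2/\pi)^{(n-k)/2}}{V_k(R)}\sup_u\sum_{x\in\mathbb Z^n}e^{-2\|Ax-h(y)\|^2-2\|\Pi^\perp(x-u)\|^2}.$$
Apply Lemma 1 with $G=2(A^\top A+\Pi^\perp)$ and $c=A^+h(y)+\Pi^\perp u$, where $A^+$ is the pseudo-inverse. With (3), this gives
$$\Pr(y(X)=y)\le2^{-H_R(A)}(\pi e/2)^{k/2}\bigl(\sqrt{2/\pi}\,\theta(2)\bigr)^n.$$
Now $\frac12\log(\pi e/2)<1.048$ and $\log(\sqrt{2/\pi}\,\theta(2))=\log1.01438\ldots<0.021$. Lemma 2 finishes the proof. ∎

### B.3 Proof of Bound 5

Let $S$ index the columns of the submatrix. Take distinct points of $d\mathbb Z^S$, and consider their first differing coordinate in the triangular order. The corresponding coordinates of their transforms differ by at least one. Thus $y$ is injective on $d\mathbb Z^S$.

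Take $Z$ uniform in the ball of $\mathbb R^S$ with $R^2=\epsilon^2-kd^2/4$, and put $X=d[Z/d]$. Its proxy is $R^2/k+d^2/4=\epsilon^2/k$. The second-moment condition of Lemma 2 holds as above, since $R^2\ge\epsilon^2/2$. By (4), each value of $X$ has probability at most $1/V_k(R/d)$. This proves the lower bound.

For the upper bound, the number of outputs is at most the number of points of $\mathbb Z^{k'}$ with norm at most $\epsilon$. This is at most $e^{a\epsilon^2}\theta(a)^{k'}$. Take $a=k'/(2\epsilon^2)$ and use (3). ∎

## Appendix C. Proof of Bound 3

### C.1 The rounding error of a sum

Braces denote fractional parts in the following lemma.

**Lemma 3.** *Let $T_1,\dots,T_J$ be independent and identically distributed real random variables, let $c\in\mathbb R$, and put $F=\{c+T_1+\dots+T_J\}$. Then*
$$\mathbb E\operatorname{Var}(F\mid T_2,\dots,T_J)\le\frac1{12}+\frac1{2\sqrt J}.$$

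*Proof.* Replace $T_1$ by an independent copy $T_1'$ to obtain $F'$. The left side equals $\frac12\mathbb E\Delta^2$, where $\Delta=F-F'$.

Put $\kappa=\{T_1-T_1'\}$. Let $\psi=2\kappa-1$ if $\kappa\ne0$, and $\psi=0$ otherwise. The difference $\Delta$ is either $\kappa$ or $\kappa-1$, and it vanishes when $\kappa=0$. Hence
$$\Delta^2=\kappa(1-\kappa)+\psi\Delta.$$
The absolutely convergent Fourier series of $\kappa(1-\kappa)$ gives
$$\mathbb E\,\kappa(1-\kappa)=\frac16-\sum_{j\ge1}\frac{|\mathbb Ee^{2\pi ijT_1}|^2}{\pi^2j^2}\le\frac16.$$

Exchanging $T_1$ and $T_1'$ changes the sign of $\psi$ and exchanges $F$ with $F'$. Therefore $\mathbb E\psi=0$ and
$$\mathbb E[\psi\Delta]=2\,\mathbb E\bigl[\psi\,(\mathbb E[F\mid T_1]-\mathbb EF)\bigr].$$
The variables $\mathbb E[F\mid T_j]-\mathbb EF$ have equal norms and are the projections of $F-\mathbb EF$ onto mutually orthogonal subspaces of $L^2$. Each thus has variance at most $\operatorname{Var}(F)/J\le1/(4J)$. Since $|\psi|\le1$, we get $\mathbb E[\psi\Delta]\le J^{-1/2}$. ∎

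### C.2 The perturbation

Let $\Pi$ be as in Appendix B.2, and set
$$s=\min(1,s_k),\quad J=\lceil\eta^{-2}\rceil,\quad \lambda=(\eta s)^{-2},\quad \alpha=\frac1{2\lambda},\quad R=(1-\eta)\epsilon.$$
Take $Z$ uniform in the ball of radius $R$ in the row space of $A$, and put $Z'=[Z]$. Independently, draw $D_1,\dots,D_J$ from the law $\theta(\alpha)^{-n}e^{-\alpha\|x\|^2}$ on $\mathbb Z^n$. Define
$$S=D_2+\dots+D_J,\qquad X=Z'+S+D_1,\qquad Y=y(X).$$

By hypothesis, $\nu=J\lambda+1/4\le2\eta^{-4}s^{-2}\le\eta^3P$. Thus $X$ has proxy $R^2/k+\nu\le\epsilon^2/k$. Also $\mathbb E\|X-Z\|^2\le n\nu$, so
$$\Pr(\|X\|>\epsilon)\le\Pr(\|X-Z\|>\eta\epsilon)\le\eta.$$
The first part of Lemma 2 gives
$$p:=\Pr(X\notin\mathcal G)\le\eta+\frac1{2k+4}\le\frac4{15}. \tag{5}$$

Let $\mathcal F$ be generated by $Z,Z',D_2,\dots,D_J$. Write $\omega=\omega(X)$ and $\bar\omega=\mathbb E[\omega\mid\mathcal F]$. Conditionally on $Z,Z'$, apply Lemma 3 to $\omega_i+1/2$, with $T_j=\langle M_i,D_j\rangle$. Since $L^\top L\preceq W$ with $W$ diagonal of trace $k$,
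$$\mathbb E\|L(\omega-\bar\omega)\|^2\le k\Bigl(\frac1{12}+\frac\eta2\Bigr). \tag{6}$$

### C.3 Each output has small weight

For each $y\in\mathbb Z^n$, define the $\mathcal F$-measurable vectors
$$\xi_y=A^+h(y)-Z-\Pi S,\qquad u_y=h(y)+L\bar\omega-A(Z'+S).$$
Put $\zeta=\Pi(Z'-Z)-A^+L\omega$. By (1) and $A^+A=\Pi$,
$$L(\omega-\bar\omega)=AD_1-u_Y,\qquad \xi_Y=\Pi D_1+\zeta.$$
We weight the outcomes by $e^{-\Phi}$, where
$$\Phi=3\|L(\omega-\bar\omega)\|^2+\alpha\bigl(\|\xi_Y\|^2-\|\Pi D_1\|^2\bigr).$$
Fix $y$. Substitute $Y=y$, drop the indicator, and sum over $D_1$:
$$\begin{aligned}
\mathbb E[\mathbf 1_{Y=y}e^{-\Phi}\mid\mathcal F]
&\le e^{-\alpha\|\xi_y\|^2}\theta(\alpha)^{-n}\sum_{x\in\mathbb Z^n}e^{-\alpha\|\Pi^\perp x\|^2-3\|Ax-u_y\|^2}\\
&\le e^{-\alpha\|\xi_y\|^2}\theta(\alpha)^{-k}\prod_{i=1}^k\theta(3s_i^2).
\end{aligned}$$
The second step is Lemma 1 with $G=\alpha\Pi^\perp+3A^\top A$ and $c=A^+u_y$. The $n-k$ factors from the kernel cancel exactly.

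Since $Z$ is independent of $S$, integration over $Z$ gives $\mathbb Ee^{-\alpha\|\xi_y\|^2}\le(\pi/\alpha)^{k/2}/V_k(R)$. Using (3) and summing over $y\in y(\mathcal G)$,
$$\mathbb E[\mathbf 1_{X\in\mathcal G}e^{-\Phi}]\le2^{C-H_R(A)}\theta(3)^k. \tag{7}$$

### C.4 The total weight is large

We have $\Phi\le\Psi$, where
$$\Psi=3\|L(\omega-\bar\omega)\|^2+\alpha\bigl(2\|\Pi D_1\|\|\zeta\|+\|\zeta\|^2\bigr)\ge0.$$
The variance proxies give $\mathbb E\|\Pi D_1\|^2\le k\lambda$ and $\mathbb E\|\Pi(Z'-Z)\|^2\le k/4$. By (1), $\|A^+L\omega\|\le\sqrt k/(2s)$. Hence $\mathbb E\|\zeta\|^2\le k/s^2$. Cauchy–Schwarz and (6) yield
$$\mathbb E\Psi\le k\Bigl(\frac14+\frac{3\eta}2+\eta+\frac{\eta^2}2\Bigr)\le k\Bigl(\frac14+2.55\eta\Bigr)\le0.505k.$$
By (5), $1/(1-p)\le1+15p/11$, so
$$\frac{\mathbb E\Psi}{1-p}\le k\Bigl(\frac14+3.24\eta\Bigr)+0.345.$$
Jensen's inequality, conditional on $X\in\mathcal G$, now gives
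$$\mathbb E[\mathbf 1_{X\in\mathcal G}e^{-\Phi}]\ge(1-p)e^{-\mathbb E\Psi/(1-p)}\ge\tfrac12e^{-k(1/4+3.24\eta)}.$$
Combine this with (7) and $-\ln(1-\eta)\le1.06\eta$ to obtain
$$C\ge H_\epsilon(A)-k\,\frac{\ln\theta(3)+1/4+4.3\eta}{\ln2}-1.$$
Finally, $\theta(3)=1.09958\ldots$, so $(\ln\theta(3)+1/4)/\ln2<0.498$. Also $4.3/\ln2<7$. ∎

## Appendix D. Proof of Bound 4

Clipping and the input range can only reduce the count, so we ignore them. Write $y(x)=\lfloor Mx+\beta\rfloor$. We identify each cell by its point nearest the origin, a standard device for hyperplane arrangements.

Let $K$ index linearly independent rows, and let $w\in\mathbb Z^K$. Denote by $x_{K,w}$ the minimum-norm solution of $M_Kx+\beta_K=w$. For empty $K$ it is zero. Sufficiently small increases in the coordinates of $\beta$ leave the finitely many counted outputs unchanged. Since $x_{K,w}$ depends on $\beta$ only through $\beta_K$, we may therefore assume
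$$(Mx_{K,w}+\beta)_i\notin\mathbb Z\qquad\text{for all }K,\ w,\ i\notin K. \tag{8}$$

For a counted $y$, let $x_y$ be the minimum-norm point of the polyhedron $y\le Mx+\beta\le y+\mathbf 1$. Then $\|x_y\|\le\epsilon$. The optimality conditions and Carathéodory's theorem for cones give
$$x_y=\sum_{i\in K}c_iM_i^\top,$$
where the rows in $K$ are independent and correspond to active constraints. Here $c_i>0$ for a lower constraint and $c_i<0$ for an upper one. Thus $x_y=x_{K,w}$ for an integer $w$.

The pair $(K,w)$ determines $y$. It determines $x_y$ and the signs of the $c_i$, and hence $y_i$ for $i\in K$. By (8), the other coordinates are $\lfloor(Mx_y+\beta)_i\rfloor$.

Now $\|x_{K,w}\|^2=(w-\beta_K)^\top(M_KM_K^\top)^{-1}(w-\beta_K)$. Put $T=2\pi\epsilon^2/r$ and $d_K=\det(I+TM_KM_K^\top)$. Apply Lemma 1 to $G=\frac r{2\epsilon^2}(M_KM_K^\top)^{-1}$ and use (3). At most $e^{r/2}\sqrt{d_K}$ vectors $w$ satisfy $\|x_{K,w}\|\le\epsilon$.

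For any $z>0$, Cauchy–Schwarz gives
$$2^{2C}\le e^r\Bigl(\sum_{l\le r}\binom nlz^{-l}\Bigr)\Bigl(\sum_{K\subseteq\{1,\dots,n\}}z^{|K|}d_K\Bigr).$$
Since $\binom nl\le\binom nr\binom rl$ for $l\le r$, the first sum is at most $\binom nr(1+1/z)^r$. Expansion in principal minors shows that the second equals $\det(I+z(I+TMM^\top))$. Therefore
$$2^{2C}\le e^r\binom nr(1+z)^n\prod_{i=1}^r\Bigl(T\sigma_i^2+1+\frac1z\Bigr).$$
Set $\delta=1/(\sigma_r\sqrt P)\le1$ and $z=\delta r/n$. Then $(1+z)^n\le e^{\delta r}$ and $(1+1/z)/(T\sigma_r^2)\le\delta/\pi$. Since $(1+1/\pi)/(2\ln2)<1$,
$$C\le\frac r2\log(eT)+\sum_i\log\sigma_i+\frac12\log\binom nr+\delta r.$$
To finish, use the following consequence of Stirling's inequality, with $k=r$ and $R=\epsilon$:
$$\log V_k(R)\ge\frac k2\log\frac{2\pi eR^2}{k}-\frac12\log(5k). \tag{9}$$
∎

## Appendix E. Calculations for Table 1

Here $n=196{,}608$, $P=4.1028\ldots$ and $\epsilon^2=806{,}643.3\ldots$. Every transformation fixes the gray image of value 128 and has rows of norm at most two. Hence $(\mathrm M_k)$ holds with $\mu=56$ for all $k\ge12{,}288$. We bound volumes using (9).

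**Crop&Rescale.** At scale $s$, output coordinate $j$ samples position $128+s(j-128)$ with bilinear interpolation.

For $s=1/4$ and $s=1/2$, respectively 64 and 128 pixels per axis are copied exactly. Bound 5 applies with $d=1$ and $k=3\cdot64^2$ or $3\cdot128^2$.

For $s=3/4$, use pixels $32,\dots,223$ on each axis. Those congruent to 32 modulo 3 are copied. Each other pixel has weight $3/4$ in an output whose remaining weight lies on a pixel congruent to 32. This gives a triangular submatrix. Its Kronecker square has diagonal entries at least $9/16$, so we take $d=2$ and $k=3\cdot192^2$.

In all three cases, $k'=3(256s+1)^2$.

**Rotation.** Use the pixels with both coordinates even that lie within distance 127 of the centre. Over three channels there are at least $3\pi(63.5-1/\sqrt2)^2>37{,}000$ such samples.

For every angle, each has an output sampling position at a displacement $(u,v)$ with $u^2+v^2\le1/2$. Its bilinear weight is
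$$(1-|u|)(1-|v|)=\tfrac12(1-|u|-|v|)^2+\tfrac12(1-u^2-v^2)\ge\tfrac14.$$
That output gives zero weight to the other chosen pixels. The submatrix is diagonal, and Bound 5 applies with $d=4$ and $k=37{,}000$.

**LinJPEG.** This map converts to YCbCr and retains one chroma pair from each $2\times2$ block. It then keeps a fraction $f$ of the orthonormal DCT coefficients in each tile, repeats the resulting chroma over each block, and converts back. For $q=8,10,15$, the fractions are $f=36/64,\ 49/64,\ 1$.

The colour matrix $B$ has rows
$$\ell=(0.299,0.587,0.114),\qquad c_b=\frac{(0,0,1)-\ell}{1.772},\qquad c_r=\frac{(1,0,0)-\ell}{1.402}.$$
Each has $\ell_1$ norm one. The absolute row sums of $BB^\top$ are below $0.75$, so $B$ is a contraction. Moreover, $\|\ell\|^2=0.446966$ and $|\det B|=0.587/(1.772\cdot1.402)$. The inverse conversion shows that each row of $M$ has norm at most $\|\ell\|+1.772\|c_b\|<2$.

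Let $L_0\in\mathbb R^{(n/2)\times n}$ read luma at every pixel and chroma at the retained pixels. Let $U$ have as its orthonormal rows the $k=fn/2$ retained DCT vectors. Then $L_0M=U^\top UL_0$.

Cauchy–Schwarz gives $(L_0v)_j^2\le\sum_i|(L_0)_{ji}|v_i^2$. Thus $L_0^\top L_0$ is dominated by a diagonal matrix of trace $n/2$. It follows that $L=\sqrt f\,UL_0$ is a read-out, with $A=LM=L$. All singular values of $A$ are at most one.

The matrix $UL_0$ has $2k/3$ orthogonal luma rows of norm $\|\ell\|$, and $k/6$ pairs of chroma rows. Projecting the chroma rows orthogonally to all luma directions can only decrease the Gram determinant. After projection, distinct pairs are orthogonal and each spans area $|\det B|/\|\ell\|$. Hence
$$\prod_is_i\ge f^{k/2}\bigl(\|\ell\|^3|\det B|\bigr)^{k/6}\ge f^{k/2}\,2^{-0.638k}.$$
Since $R^2/k=(2P-1)/f$, Bound 2 gives
$$C\ge1.785k-0.021n-28.$$
Substituting $k=55{,}296$, $75{,}264$ and $98{,}304$ yields the three entries.
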